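# Capacity of rank-constrained associative memories: a short proof by regression and Gaussian averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear associative memories are a basic model of how language models store facts. Giorlandino, Goldt and Maillard identified a critical load $\alpha_c(\kappa)$ for memories of rank $\kappa d$ in dimension $d$. They proved that storage is possible below it, with shared or independent competing outputs, and impossible above it with independent ones. We give a short proof of their whole theorem, based on three observations. First, after regressing the inputs on the targets, every score of a truncated memory is exactly Gaussian, whether or not the outputs are shared. Second, if weights are measured by the norm $\mathbb E\|Wg\|$, with $g$ standard Gaussian, the sharp bound on the target scores follows from the Cauchy–Schwarz and Poincaré inequalities. Third, averaging maxima over groups of competitors gives the matching bound through ordinary Gaussian concentration. The proof consists of four short lemmas and uses only classical facts about Gaussian vectors and matrices.

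## 1 Introduction

Language models keep a great many facts in their weights, and one would like to know how many facts a single weight matrix can hold. Linear associative memory turns this into a precise question. There are $p$ pairs of random vectors $(e_\mu,u_\mu)$ in $\mathbb R^d$, and a matrix $W$ gives an output $v$ the score $v^\top We_\mu$ on input $e_\mu$. The pairs are stored if, on every input $e_\mu$, the target $u_\mu$ beats all its competitors.

This retrieval criterion is due to Cabannes et al. (2024). Nichani et al. (2025) showed that a sum of outer products stores $d^2$ pairs, up to logarithmic factors. Barnfield et al. (2026) proved that, for unconstrained matrices, the transition occurs at $p\log p/d^2=1/2$. Giorlandino, Goldt and Maillard (2026, Theorem 1), cited below as GGM, treated matrices of rank at most $\kappa d$, that is, two-layer linear networks. Their proof has nine lemmas. Most of the work goes into two issues: the memory depends on the vectors it scores, and the impossibility bound must also cover matrices with a few dominant singular values.

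**The contribution of this note** is a proof of the same theorem in which each issue takes a few lines.

1. **Gaussian scores by regression:** We truncate a whitened correlation matrix that is independent of all outputs. One formula then gives the conditional law of every score, for targets and competitors alike, in both versions of the problem (Lemma 1).
2. **Competitor scores by grouping:** We replace each maximum by an average of maxima over groups. This keeps the mean to first order and makes the Lipschitz constant small enough for a union bound (Lemma 2).
3. **Target scores by a covariance bound:** In the norm $\mathbb E\|Wg\|$, one inequality handles all matrices of the allowed rank, whatever their spectrum (Lemma 3).

### Further related work

**Ideas retained from earlier proofs.** The outline of the argument is that of GGM: a truncated singular value decomposition below the threshold, and a sum of the constraints, controlled with a net, above it. Reserving a few coordinates to repair the exceptional queries is the idea of Barnfield et al. (2026), who relate it to perceptron constructions such as that of Kim and Roche (1998).

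**Classical tools.** The independence of fitted values and residuals is a basic property of Gaussian linear models, and our memory is a form of reduced-rank regression (Izenman, 1975). Combining concentration with a net is the method of Milman (1971). Passing from scalar to vector inequalities by a Gaussian average goes back to Marcinkiewicz and Zygmund (1939); see Feng et al. (2019) for a related use with sums of Euclidean norms.

**Subsequent work.** Lee et al. (2026) proved impossibility above $\alpha_c(\kappa)$ for shared outputs, which GGM had left open, and found the best recall fraction in that regime. Their converse covers the set of matrices and conditions on the leading singular directions of each one. For perfect recall below the threshold they invoke GGM. We know of no other proof of the full theorem considered here.

## 2 Two versions of the storage problem

The inputs $e_1,\dots,e_p$ and the targets $u_1,\dots,u_p$ are independent $\mathcal N(0,I_d)$ vectors. Each query $\mu\in[p]$ has a set $\mathcal C_\mu$ of $p-1$ competitors. A matrix $W\in\mathbb R^{d\times d}$ is a *solution* if

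$$
u_\mu^\top We_\mu>\max_{v\in\mathcal C_\mu}v^\top We_\mu\qquad\text{for all }\mu\in[p].
\tag{1}
$$

The left side minus the right side is the *margin* of query $\mu$.

**Original problem (OP) –** The competitors are the other targets: $\mathcal C_\mu=\{u_\rho:\rho\ne\mu\}$.

**Decoupled problem (DP) –** In this variant, introduced by GGM, the $p(p-1)$ competitors are further $\mathcal N(0,I_d)$ vectors, independent of each other, of the inputs and of the targets.

## 3 The sharp capacity threshold and its mechanism

Let $\rho_{\rm qc}(\sigma)=\pi^{-1}\sqrt{4-\sigma^2}$ be the quarter-circle density on $[0,2]$, and let $X_{\rm qc}$ be its quantile function. Set

$$
\alpha_c(\kappa)=\frac12\int_{X_{\rm qc}(1-\kappa)}^2\sigma^2\rho_{\rm qc}(\sigma)\,d\sigma=\frac12\int_{1-\kappa}^1X_{\rm qc}(t)^2\,dt .
$$

**Theorem 1** (Capacity under a rank constraint; GGM). *Suppose that $d,p,m\to\infty$, that $m/d\to\kappa\in(0,1]$, and that $p\log p/d^2\to\alpha\in(0,\infty)$.*

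- *If $\alpha<\alpha_c(\kappa)$, then with probability tending to one, each of (OP) and (DP) has a solution of rank at most $m$.*
- *If $\alpha>\alpha_c(\kappa)$, then with probability tending to one, (DP) has no solution of rank at most $m$.*

The complete proof is in Appendix A. The next two paragraphs are an informal guide to it.

**Origin of the threshold –** Take $\|W\|_F=1$, with no dominant singular value. Competitor scores are then close to standard Gaussians, and the best one for a given query is about $\sqrt{2\log p}$. The average target score is $\langle W,C\rangle/p$, where $C=\sum_\mu u_\mu e_\mu^\top$ is close to $\sqrt p$ times a standard Gaussian matrix. By the quarter-circle law, its largest value at rank $m$ is about $\theta\sqrt{2\log p}$, where

$$
\theta:=\sqrt{\alpha_c(\kappa)/\alpha}.
\tag{2}
$$

The transition takes place at $\theta=1$.

**Choice of the norm –** For general $W$, the competitor scores of query $\mu$ have scale $\|We_\mu\|$. The average of this scale can be smaller than $\|W\|_F$ by a constant factor, so a direct comparison in Frobenius norm loses the sharp constant. We therefore measure both sides of (1) in the norm $\mathbb E\|Wg\|$, which is the expected value of this scale.

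## 4 Outlook and open questions

The construction below the threshold does not distinguish between the two problems. Above it, the decoupling enters through a single Lipschitz estimate. We do not reprove the converse of Lee et al. (2026) for (OP), which is not part of Theorem 1, and it would be interesting to find an equally short argument for it. Another question is whether the regression step has a useful substitute for non-Gaussian embeddings, where exact independence is lost.

## A Proof of the capacity threshold

### A.1 Setting and overview

**Conventions.** We work in the limit of Theorem 1, so that $d^2\asymp p\log p$, $\log d\asymp\log p$ and $d/p\to0$. We may assume $m\le d$. With $\theta$ as in (2), the two cases of the theorem are $\theta>1$ and $\theta<1$.

"With high probability" (w.h.p.) means with probability tending to one. All bounds written $o(\cdot)$ or $O(\cdot)$ are deterministic and uniform over queries, outputs and matrices $W$.

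Write $E=[e_1,\dots,e_p]$ and $U=[u_1,\dots,u_p]$. Let $\mathcal U$ be the set of all *outputs*, meaning targets and competitors. In either problem, $\mathcal U$ consists of at most $p^2$ independent standard Gaussian vectors and is independent of $E$.

The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, and $T_k(M)$ is its singular value decomposition truncated to the first $k$ terms. The Frobenius inner product is $\langle\cdot,\cdot\rangle$. The letter $g$ denotes a standard Gaussian vector independent of the data.

**Relation to the proof of GGM.** The table lists what is replaced.

| Task | GGM | Here |
|---|---|---|
| Scores of the truncated memory | Haar rotations of the samples, spherical moments and caps, separate estimates for targets and for the competitors of each problem | One conditional Gaussian law (Lemma 1) |
| Summed competitor scores | Weighted count of exceptional queries, Wendel's theorem, a net | Gaussian concentration and a net (Lemma 2) |
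| Summed target scores | Spectral splitting of $W$, two cases, two further nets | A covariance bound (Lemma 3) and the classical fact (F4) |
| Repair | Weights that depend on the margins, separate diagonal and off-diagonal expansions | Equal weights and one quadratic form (Lemma 4) |

**Role of the decoupling.** It is needed only in Step 2 of Lemma 2.

**Organisation.** Section A.2 states the classical facts we use and analyses the truncated memory. Sections A.3 and A.4 prove the two halves of the theorem. Section A.5 contains the repair lemma.

### A.2 Gaussian preliminaries

We use the following published facts.

**(F1) Lipschitz functions** (Boucheron et al., 2013, Theorems 3.20 and 5.6). If $f$ is $\lambda$-Lipschitz, then $\operatorname{Var}f(g)\le\lambda^2$, and $\mathbb P(f(g)\le\mathbb Ef(g)-t)\le e^{-t^2/(2\lambda^2)}$ for $t>0$.

**(F2) Quadratic forms** (Rudelson and Vershynin, 2013, Theorem 1.1). There is a universal $c>0$ such that, for every square matrix $A$ and every $t\ge1$,
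$$\mathbb P\big(|g^\top Ag-\operatorname{tr}A|>t\|A\|_F\big)\le2e^{-ct}.$$
By a union bound, any $p^4$ such forms are w.h.p. all within $O(\|A\|_F\log p)$ of their traces.

**(F3) Singular values** (Davidson and Szarek, 2001, Theorem II.13; Marchenko and Pastur, 1967). For $k\le k'$, the $k$ singular values of a $k\times k'$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt{k'}$, with probability at least $1-2e^{-t^2/2}$. If $k\to\infty$ and $k/k'\to1$, the empirical law of these values divided by $\sqrt{k'}$ converges weakly to $\rho_{\rm qc}$, in probability.

**(F4) Embedding into $\ell_1$** (Plan and Vershynin, 2014, Lemma 2.1(a)). By symmetrisation and contraction,
$$\mathbb E\sup_{\|x\|=1}\Big|\frac1p\sum_{\mu=1}^p|x^\top e_\mu|-\sqrt{2/\pi}\Big|\le4\sqrt{d/p}.$$

**(F5) Maxima and nets** (Boucheron et al., 2013, Section 2.5; Vershynin, 2018, Corollary 4.2.13). The expected maximum $b_k$ of $k$ independent standard Gaussians satisfies $b_k\sim\sqrt{2\log k}$. For $0<\eta\le1$, the unit sphere of $\mathbb R^D$ contains an $\eta$-net with at most $(3/\eta)^D$ points.

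**Three consequences.** Let $A$ be a $d\times d$ matrix independent of the outputs. For distinct outputs $v,v'$, the quantity $v^\top Av'$ is a quadratic form in $(v,v')$ with trace zero and Frobenius norm $\|A\|_F$. Hence (F2) gives, w.h.p.,

$$
v^\top Av'=\mathbf 1_{\{v=v'\}}\operatorname{tr}A+O(\|A\|_F\log p)\qquad\text{for all }v,v'\in\mathcal U.
\tag{3}
$$

Next, put $S=(UU^\top/p)^{1/2}$. By (F2) with $A=I_d$ and by (F3), w.h.p.,

$$
\text{all inputs and outputs have norm at most }2\sqrt d,\qquad\|E\|_{\rm op}\le2\sqrt p,\qquad\|S-I_d\|_{\rm op}=o(1).
\tag{4}
$$

Finally, let $m'\le d'\le d$ with $d'/d\to1$ and $m'/d\to\kappa$, and let $Z$ be a $d\times d'$ standard Gaussian matrix. By (F3), the quantiles of the singular values of $Z/\sqrt d$ converge to $X_{\rm qc}$ and are w.h.p. bounded by $3$. Integrating their squares gives $\|T_{m'}(Z)\|_F^2/d^2\to2\alpha_c(\kappa)$ in probability. Thus, w.h.p.,

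$$
\|Z\|_{\rm op}\le3\sqrt d,\qquad\|T_{m'}(Z)\|_F=(\theta+o(1))\sqrt{2p\log p}\asymp d.
\tag{5}
$$

**Regression on the targets.** Let $X=[x_1,\dots,x_p]$ consist of the first $d'$ rows of $E$. The matrix $V=S^{-1}U/\sqrt p$ has orthonormal rows. Define
$$Z=VX^\top,\qquad R=[r_1,\dots,r_p]=X(I_p-V^\top V).$$
Then

$$
x_\mu=\frac1{\sqrt p}Z^\top S^{-1}u_\mu+r_\mu,\qquad UX^\top=\sqrt p\,SZ.
\tag{6}
$$

Condition on the outputs. The matrices $Z$ and $R$ record the components of the rows of $X$ in two orthogonal subspaces, so they are independent. Moreover $Z$ is a $d\times d'$ standard Gaussian matrix, and $r_\mu\sim\mathcal N(0,\tau_\mu I_{d'})$ with $\tau_\mu=(I_p-V^\top V)_{\mu\mu}\le1$. The conditional law of $Z$ does not involve the outputs, so *$Z$ is independent of the outputs*.

**Lemma 1** (Scores of the truncated memory). *With $d'$, $m'$ and $Z=VX^\top$ as above, set*
$$T=T_{m'}(Z),\qquad W_0=\frac{T}{\sqrt{2\log p}\,\|T\|_F}.$$
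*In either problem there is an event $\Omega$ with $\mathbb P(\Omega)\to1$ such that, for each fixed $t>0$ and all $\mu\in[p]$, $v\in\mathcal U$,*

$$
\mathbb P\Big(\Omega\cap\big\{|v^\top W_0x_\mu-\theta\,\mathbf 1_{\{v=u_\mu\}}|>t\big\}\Big)\le p^{-t^2+o(1)}.
\tag{7}
$$

*Proof.* The matrix $A=TT^\top/\|T\|_F^2$ has trace one and is independent of the outputs. Let $\Omega$ be the event on which (3) holds for this $A$, (5) holds, and the bounds in (4) on $S$ and on the output norms hold. This event is determined by $Z$ and the outputs.

On $\Omega$, (5) gives $\|A\|_{\rm op}=O(1/d)$, and hence $\|A\|_F=O(d^{-1/2})$. By (3) and (4), for all $v,v'\in\mathcal U$,
$$
v^\top Av'=\mathbf 1_{\{v=v'\}}+o(1),\qquad|v^\top A(S^{-1}-I_d)v'|\le4d\,\|A\|_{\rm op}\|S^{-1}-I_d\|_{\rm op}=o(1).
$$
Since $TZ^\top=TT^\top$, identity (6) gives
$$
v^\top W_0x_\mu=\frac{\|T\|_F}{\sqrt{2p\log p}}\;v^\top AS^{-1}u_\mu+v^\top W_0r_\mu .
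$$
Condition on $Z$ and the outputs, and suppose that $\Omega$ holds. The first term is a constant, equal to $\theta\,\mathbf 1_{\{v=u_\mu\}}+o(1)$. The second is a centred Gaussian whose variance is at most
$$\|W_0^\top v\|^2=\frac{v^\top Av}{2\log p}=\frac{1+o(1)}{2\log p}.$$
The Gaussian tail bound yields (7). ∎

### A.3 Achievability in the two problems

**Theorem 2** (Achievability). *If $\theta>1$, then each of (OP) and (DP) has w.h.p. a solution of rank at most $m$.*

*Proof.* Write $\theta=1+3\varepsilon$ and set $n=\lceil d/\log p\rceil$. Split each input as $e_\mu=(x_\mu,y_\mu)\in\mathbb R^{d-n}\times\mathbb R^n$. Let $W_0$ be the matrix of Lemma 1 for $d'=d-n$ and $m'=m-n$.

**1. Few queries need repair.** Let $\mathcal B$ be the set of queries $\mu$ such that
$$u_\mu^\top W_0x_\mu<1+2\varepsilon\qquad\text{or}\qquad\max_{v\in\mathcal C_\mu}v^\top W_0x_\mu>1+\varepsilon .$$
By (7) with $t=\varepsilon$ and with $t=1+\varepsilon$,
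$$
\mathbb P(\Omega\cap\{\mu\in\mathcal B\})\le p^{-\varepsilon^2+o(1)}+p\cdot p^{-(1+\varepsilon)^2+o(1)}=p^{-\varepsilon^2+o(1)}.
$$
Markov's inequality shows that $|\mathcal B|\le p^{1-\varepsilon^2/2}$ w.h.p.

Now take $t=2$ in (7), and a union bound over the $p^2$ scores that appear in (1). W.h.p. every target score is at least $\theta-2$ and every competitor score is at most $2$. The margins under $W_0$ are therefore at least $-3$ on $\mathcal B$. By definition, they are at least $\varepsilon$ outside $\mathcal B$.

**2. Repair.** Define
$$
W_1=\frac1{dn}\sum_{\nu\in\mathcal B}u_\nu y_\nu^\top\in\mathbb R^{d\times n},\qquad W=[\,W_0\ \ 4W_1\,]\in\mathbb R^{d\times d}.
$$
Then $\operatorname{rank}W\le(m-n)+n=m$. By Lemma 4 below, w.h.p., for all $\mu\in[p]$ and $v\in\mathcal U$,
$$
v^\top We_\mu=v^\top W_0x_\mu+4\cdot\mathbf 1_{\{\mu\in\mathcal B,\ v=u_\mu\}}+o(1).
$$
The margins under $W$ are thus at least $1-o(1)$ on $\mathcal B$, and at least $\varepsilon-o(1)$ elsewhere. Hence $W$ is a solution. ∎

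### A.4 Impossibility under the rank constraint

For $W\in\mathbb R^{d\times d}$, define the norm
$$N(W)=\mathbb E_g\|Wg\| .$$
It depends only on the singular values, so $N(W^\top)=N(W)$. Jensen's inequality gives

$$
\sqrt{2/\pi}\,\|W\|_F\le N(W)\le\|W\|_F.
\tag{8}
$$

For the lower bound, apply Jensen's inequality to the Euclidean norm of the random vector $(|w_i^\top g|)_{i\le d}$, where the $w_i$ are the rows of $W$.

We bound the two sides of (1), averaged over the queries, in terms of $N$.

**Lemma 2** (Average of the best competitor scores). *In (DP), w.h.p., every $W\in\mathbb R^{d\times d}$ satisfies*
$$
\frac1p\sum_{\mu=1}^p\max_{v\in\mathcal C_\mu}v^\top We_\mu\ge(1-o(1))\sqrt{2\log p}\;N(W).
$$

*Proof.* By homogeneity, we may take $\|W\|_F=1$. Let $L=\lceil(\log p)^3\rceil$ and $k=\lfloor(p-1)/L\rfloor$. In each $\mathcal C_\mu$, choose by their indices $L$ disjoint groups $G_{\mu1},\dots,G_{\mu L}$ of $k$ competitors each. The left side is at least
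$$
H(W):=\frac1{pL}\sum_{\mu=1}^p\sum_{j=1}^L\max_{v\in G_{\mu j}}v^\top We_\mu .
$$

**1. The mean.** By (F4), Markov's inequality and (4), the inputs satisfy w.h.p.
$$
\|E\|_{\rm op}\le2\sqrt p,\qquad\sqrt{\frac\pi2}\;\frac1p\sum_\mu|x^\top e_\mu|\ge(1-o(1))\|x\|\quad\text{for all }x\in\mathbb R^d .
$$
Condition on such inputs. Take $x=W^\top g$ and average over $g$. Since $\mathbb E_g|g^\top We_\mu|=\sqrt{2/\pi}\,\|We_\mu\|$, we obtain
$$\frac1p\sum_\mu\|We_\mu\|\ge(1-o(1))N(W^\top)=(1-o(1))N(W)$$
for every $W$. The scores in $G_{\mu j}$ are independent $\mathcal N(0,\|We_\mu\|^2)$ variables, and $\log k\sim\log p$. By (F5),

$$
\mathbb E[H(W)\mid E]=\frac{b_k}p\sum_\mu\|We_\mu\|\ge\beta N(W),
\tag{9}
$$

for a deterministic $\beta=(1-o(1))\sqrt{2\log p}$.

**2. Concentration.** Fix $W$, and move the vectors of each group $G_{\mu j}$ by a displacement $\Delta_{\mu j}\in\mathbb R^{dk}$. By Cauchy–Schwarz, $H(W)$ changes by at most
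$$
\frac1{pL}\sum_{\mu,j}\|We_\mu\|\,\|\Delta_{\mu j}\|\le\frac{\|WE\|_F}{p\sqrt L}\Big(\sum_{\mu,j}\|\Delta_{\mu j}\|^2\Big)^{1/2}.
$$
Here $\|WE\|_F\le\|E\|_{\rm op}\le2\sqrt p$. In (DP), the $pL$ groups are disjoint blocks of one standard Gaussian vector, so $H(W)$ is a $2/\sqrt{pL}$-Lipschitz function of that vector. By (F1) and (9),

$$
\mathbb P\big(H(W)\le\beta N(W)-1\ \big|\ E\big)\le e^{-pL/8}.
\tag{10}
$$

**3. The net.** The Frobenius unit sphere contains a $(1/d)$-net of size at most $(3d)^{d^2}=\exp(O(p\log^2p))$. Since $L\ge\log^3p$, (10) shows that w.h.p. $H>\beta N-1$ at every point of the net.

As functions of $W$ in Frobenius norm, $H$ is w.h.p. $4d$-Lipschitz by (4), and $N$ is $1$-Lipschitz by (8). Hence, on the whole sphere,
$$H(W)\ge\beta\,\big(N(W)-1/d\big)-5 .$$
Since $N(W)\ge\sqrt{2/\pi}$ and $\beta\to\infty$, the right side is at least $(1-o(1))\beta N(W)$. ∎

**Lemma 3** (Average of the target scores). *W.h.p., every $W$ of rank at most $m$ satisfies*
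$$
\frac1p\sum_{\mu=1}^pu_\mu^\top We_\mu\le(\theta+o(1))\sqrt{2\log p}\;N(W).
$$

*Proof.* Use (6) with $X=E$, and assume that (4) and (5) hold with $d'=d$ and $m'=m$. Let $P$ be the orthogonal projector onto the column space of $W$. Since $W=PW$,
$$
\frac1p\sum_\mu u_\mu^\top We_\mu=\frac1p\langle UE^\top,W\rangle=\langle M,W\rangle,\qquad M:=\frac{PSZ}{\sqrt p}.
$$
The matrix $M$ has rank at most $m$, and $s_j(M)\le\|S\|_{\rm op}\,s_j(Z)/\sqrt p$ for every $j$. By (4) and (5),
$$\|M\|_F\le(\theta+o(1))\sqrt{2\log p},\qquad\|M\|_{\rm op}=o(1).$$
By (F1), the standard deviations of $\|Mg\|$ and $\|Wg\|$ over $g$ are at most $\|M\|_{\rm op}$ and $\|W\|_{\rm op}$. Two applications of Cauchy–Schwarz give
$$
\begin{aligned}
\langle M,W\rangle=\mathbb E_g\big[(Mg)^\top Wg\big]&\le\mathbb E_g\big[\|Mg\|\,\|Wg\|\big]\\
&=N(M)N(W)+\operatorname{Cov}_g\big(\|Mg\|,\|Wg\|\big)\\
&\le N(M)N(W)+\|M\|_{\rm op}\|W\|_{\rm op}.
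\end{aligned}
$$
Finally, (8) gives $N(M)\le\|M\|_F$ and $\|W\|_{\rm op}\le\|W\|_F\le2N(W)$, which proves the claim. ∎

**Theorem 3** (Impossibility). *If $\theta<1$, then w.h.p. (DP) has no solution of rank at most $m$.*

*Proof.* Work on the events of Lemmas 2 and 3, and let $W$ be such a solution. The inequalities (1) are strict, so $W\ne0$ and $N(W)>0$. Average (1) over $\mu$, apply the two lemmas, and divide by $\sqrt{2\log p}\,N(W)$. This gives $\theta+o(1)\ge1-o(1)$, which is false for large $p$. ∎

*Proof of Theorem 1.* By (2), the first assertion is Theorem 2 and the second is Theorem 3. ∎

### A.5 The repair lemma

**Lemma 4** (Repair with equal weights). *Let $n=\lceil d/\log p\rceil$, write $e_\mu=(x_\mu,y_\mu)\in\mathbb R^{d-n}\times\mathbb R^n$, and fix $\delta>0$. Let $\mathcal B\subseteq[p]$ be determined by the outputs and the vectors $x_\mu$, with $|\mathcal B|\le p^{1-\delta}$ w.h.p. Set $W_1=(dn)^{-1}\sum_{\nu\in\mathcal B}u_\nu y_\nu^\top$. Then, in either problem, w.h.p.,*
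$$
v^\top W_1y_\mu=\mathbf 1_{\{\mu\in\mathcal B,\ v=u_\mu\}}+o(1)\qquad\text{for all }\mu\in[p],\ v\in\mathcal U .
$$

*Proof.* Condition on the outputs and the $x_\mu$, assuming that $|\mathcal B|\le p^{1-\delta}$ and that (3) holds for $A=I_d$. The vector $y=(y_1,\dots,y_p)\in\mathbb R^{np}$ is still standard Gaussian. For given $\mu$ and $v$,
$$
v^\top W_1y_\mu=\frac1n\sum_{\nu\in\mathcal B}c_\nu\,y_\nu^\top y_\mu,\qquad c_\nu:=\frac{v^\top u_\nu}d=\mathbf 1_{\{v=u_\nu\}}+O\Big(\frac{\log p}{\sqrt d}\Big).
$$
This is a quadratic form $y^\top Qy$. The block $(\nu,\mu)$ of $Q$ equals $c_\nu I_n/n$ for $\nu\in\mathcal B$, and all other blocks vanish. Therefore
$$
\operatorname{tr}Q=c_\mu\mathbf 1_{\{\mu\in\mathcal B\}}=\mathbf 1_{\{\mu\in\mathcal B,\ v=u_\mu\}}+o(1).
$$
Since $v$ equals at most one target,
$$
\|Q\|_F^2=\frac1n\sum_{\nu\in\mathcal B}c_\nu^2=O\Big(\frac1n+\frac{|\mathcal B|\log^2p}{nd}\Big)=O\Big(\frac{\log p}d+p^{-\delta}\log^2p\Big).
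$$
Thus $\|Q\|_F\log p=o(1)$. There are at most $p^3$ pairs $(\mu,v)$, so (F2) completes the proof. ∎
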